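# Conjunctive Queries with Negation: Beyond a Common Variable Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *positive completion* of a conjunctive query with negation deletes some negated atoms and makes the others positive. Let $w$ be the largest fractional hypertree width of a completion. The answers of a full query can be counted in time $O(|I|^w)$. The known exponent for constant-delay enumeration is instead the fractional signed hyperorder width ($\mathsf{sfhow}$), which requires one variable order for all completions.

We show that $\mathsf{sfhow}$ is unbounded already for $w\le 2$, and that the common order is unnecessary. Every fixed safe full query can be enumerated with constant delay, and compiled into a factorized representation, after $O(|I|^{8w})$ preprocessing. For factorized representations, a loss in the exponent is unavoidable: we give queries with binary atoms that unconditionally require size $|I|^{2w-O(1)}$. The factor $2$ is exact when negated atoms have arity at most two. Finally, we reduce the enumeration of $22k$-cliques in $n$-vertex graphs to a query with $w\le k+1$ on an instance of size $O(n^{21})$.

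## 1 Introduction

Conjunctive queries with negation ($\mathtt{CQ}^\neg$) combine joins with antijoins. We study *full* queries, which have the form

$$Q(\mathbf x_V)\leftarrow \bigwedge_{K\in\mathcal E^+}R_K(\mathbf x_K)\ \wedge\bigwedge_{N\in\mathcal E^-}\neg R_N(\mathbf x_N).\tag{1}$$

For $S\subseteq\mathcal E^-$, the *positive completion* $Q^S$ makes the atoms of $S$ positive and deletes the other negated atoms. Its hypergraph is $\mathcal H^S=(V,\mathcal E^+\cup S)$.

Much of what is known about negation follows one principle: a query is no harder than its hardest completion. If all completions are acyclic, then $Q$ has constant-delay enumeration after linear preprocessing [3]. Direct access in a fixed lexicographic order costs the same for $Q$ as for its hardest completion, up to logarithmic factors [2]. For counting, the identity $|Q(I)|=\sum_S(-1)^{|S|}|Q^S(I)|$ gives the exponent

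$$\beta\text{-}\mathsf{fhw}(Q):=\max_{S\subseteq\mathcal E^-}\mathsf{fhw}(\mathcal H^S).$$

This identity does not give an enumeration algorithm. Its terms may need different tree decompositions, and almost all their tuples may cancel. Capelli et al. [2] avoid the difficulty by using the same variable order for every completion. The resulting exponent is $\mathsf{sfhow}(Q)\ge\beta\text{-}\mathsf{fhw}(Q)$. Frisk and Koutris [1] obtain constant delay with this exponent. They also improve on it for cycles by combining several orders, and they ask how much several orders can achieve in general.

### 1.1 Our Contributions

We address the following question.

> *If each part of the output may use its own decomposition, how much harder can a query be than its hardest positive completion?*

The loss is at most a constant factor in the exponent, whatever the number and arity of the negated atoms. All queries in this paper are safe, and all bounds are in data complexity.

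**Theorem 1.** *Let $Q$ be a full $\mathtt{CQ}^\neg$ and let $w=\beta\text{-}\mathsf{fhw}(Q)$. Given $I$, in time $O(|I|^{8w})$ one can write $Q(I)$ as a union of constantly many acyclic full positive joins. In particular, $Q(I)$ has a factorized representation of size $O(|I|^{8w})$, and it can be enumerated with constant delay after $O(|I|^{8w})$ preprocessing.*

The bound of [1] remains better when $\mathsf{sfhow}<8w$. However, $\mathsf{sfhow}$ is unbounded on queries with one negated atom and $w\le2$ (Proposition 4). Theorem 1 thus improves the exponent by an arbitrarily large factor.

One might hope to reach the exponent $w$ itself with enough variable orders. We rule this out for every method that splits the output into parts and factorizes each part, however the parts and their decompositions are chosen. Write $\mathsf{fac}(Q)$ for the optimal exponent of the size of a factorized representation of $Q(I)$, as defined in Section 2.

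**Theorem 2.** *For every integer $w\ge3$ and every $\varepsilon>0$, there is a self-join-free full $\mathtt{CQ}^\neg$ $Q$ with binary atoms such that*
$$\beta\text{-}\mathsf{fhw}(Q)\le w\qquad\text{and}\qquad\mathsf{fac}(Q)\ge 2w-4-\varepsilon.$$
*The supremum of $\mathsf{fac}/\beta\text{-}\mathsf{fhw}$ over all full queries lies in $[2,8]$. Over full queries whose negated atoms have arity at most two, it is exactly $2$.*

Theorem 2 uses no complexity assumption. A gap already appears with four variables: the 4-cycle with a negated chord has $\mathsf{fac}\ge8/5$, although both of its completions have submodular width $3/2$ (Proposition 10).

Theorem 2 concerns representations, and does not bound the running time of arbitrary enumeration algorithms. For those we prove a reduction.

**Theorem 3.** *For every $k\ge1$ there is a full $\mathtt{CQ}^\neg$ $Q$ with $\beta\text{-}\mathsf{fhw}(Q)\le k+1$ that has the following property. From an $n$-vertex graph $G$, one can compute in time $\tilde O(n^{21})$ an instance $I$ of size $O(n^{21})$ such that a fixed projection maps $Q(I)$ bijectively to the $22k$-cliques of $G$.*

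Suppose the factor $8$ in the enumeration bound of Theorem 1 could be replaced by some $c<22/21$. Then, for large $K=22k$, the $K$-cliques of a graph could be enumerated with constant delay after $n^{(1-\Omega(1))K}$ preprocessing.

## 2 Preliminaries

**Queries.** In (1), $\mathcal E^+$ and $\mathcal E^-$ are multisets of nonempty subsets of a nonempty variable set $V$. The query is *safe* if every variable occurs in a positive atom. We write $t_X$ for the restriction of a tuple $t$ to $X$, $\pi_X$ for projection, and $|I|$ for the total number of input tuples.

**Model of computation.** As in [1], we use a RAM with logarithmic word size and constant-time table lookups. Hidden constants may depend on the query, and $\tilde O$ also hides logarithmic factors. An enumeration algorithm outputs every answer exactly once. It has *constant delay* if, after preprocessing, it spends constant time before each output and before stopping.

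**Factorized representations.** A factorized representation is a $\{\cup,\times\}$-circuit [9, 13]. Each gate $g$ has a variable set $\mathrm{var}(g)$ and computes a nonempty set $[g]$ of tuples over it.

- An input gate assigns one value to one variable.
- A $\cup$-gate takes the union of children with equal variable sets. The union need not be disjoint.
- A $\times$-gate takes the product of children with disjoint variable sets.

The size of a circuit is its number of gates and wires. The empty relation has a representation of size one by convention. We let $\mathsf{fac}(Q)$ be the infimum of all $c$ such that every $Q(I)$ has a circuit of size $O(|I|^c)$. A circuit need not respect any variable order or tree decomposition.

**Positive joins.** We use two standard results.

- **(F1)** A full join of relations of size at most $m$, with fractional edge cover number at most $\rho$, where $\rho\ge1$, can be computed in time $O(m^\rho)$ [8].
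- **(F2)** An acyclic full join has constant-delay enumeration after linear preprocessing [7], and a circuit of linear size [9].

## 3 Tree Decompositions, Variable Orders, and Two Widths

### 3.1 Definitions

A *tree decomposition* of a hypergraph $\mathcal H$ is a tree with a bag $\chi(z)$ of vertices at each node $z$. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree.

Let $\rho^*_{\mathcal H}(X)$ be the least total weight of a nonnegative weighting of the edges that covers each vertex of $X$ with weight at least one. This function is monotone and subadditive. The width $\mathsf{fhw}(\mathcal H)$ is the minimum of $\max_z\rho^*_{\mathcal H}(\chi(z))$ over all tree decompositions.

Two variables are adjacent if they share an edge. Let $\sigma$ be a variable order and put $E_i=\{\sigma_1,\dots,\sigma_i\}$. The bag $\chi^S_\sigma(\sigma_i)$ consists of $\sigma_i$ and all outside neighbors, in $\mathcal H^S$, of the component of $\mathcal H^S[E_i]$ containing $\sigma_i$. These are the usual bags of variable elimination. Following [1, 2],

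$$\mathsf{sfhow}(Q)=\min_\sigma\max_S\max_i\ \rho^*_{\mathcal H^S}\big(\chi^S_\sigma(\sigma_i)\big).$$

Exchanging the first two operators gives $\beta\text{-}\mathsf{fhw}(Q)$.

### 3.2 The Cost of a Common Order

Frisk and Koutris give a query on which the two widths are $2$ and $3/2$. In fact, $\mathsf{sfhow}$ is not bounded by any function of $\beta\text{-}\mathsf{fhw}$.

Let $G$ be the complete binary tree of height $h$, and let

$$Q_h\leftarrow\bigwedge_{uv\in E(G)}R_{uv}(x_u,x_v)\ \wedge\bigwedge_{v\in V(G)}R_v(x_v,y_v)\ \wedge\ \neg R_N\big((y_v)_{v\in V(G)}\big).$$

**Proposition 4.** $\beta\text{-}\mathsf{fhw}(Q_h)\le2$ *and* $\mathsf{sfhow}(Q_h)\ge h/16$.

*Proof.* The positive part is a tree, so it has a decomposition of width one. Adding $N$ to every bag gives a decomposition of $\mathcal H^{\{N\}}$ of width at most two.

Now let $\sigma$ witness $\mathsf{sfhow}(Q_h)=k$. A bag for $S=\emptyset$ has at most $2k$ variables, and a bag for $S=\{N\}$ has at most $2k$ $x$-variables. The outside neighbors of any component of $\mathcal H^S[E_i]$ lie in one bag, namely that of the last variable of the component.

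Let $A_i$ be the set of $v$ such that $x_v$ lies in a component of $\mathcal H^\emptyset[E_i]$ that contains a $y$-variable. These sets increase from $\emptyset$ to $V(G)$. Let $\partial A_i$ be the set of outside neighbors of $A_i$ in $G$. If $A_i$ is nonempty, it indexes exactly the $x$-variables of one component of $\mathcal H^{\{N\}}[E_i]$. Hence $|\partial A_i|\le2k$.

A component of $\mathcal H^\emptyset[E_{i-1}]$ without $y$-variables has size at most $2k$, because each of its variables $x_v$ contributes the outside neighbor $y_v$. The variable $\sigma_i$ is adjacent to at most three such components. Hence $|A_i\setminus A_{i-1}|\le6k+1$.

The sets $(A_i\setminus A_{i-1})\cup\partial A_i$ form a path decomposition of $G$ with bags of size at most $8k+1$. The pathwidth of $G$ is $\lceil h/2\rceil$, so $8k\ge h/2$. ∎

The large arity of $N$ is essential here.

**Proposition 5.** *If every negated atom of a full query $Q$ has arity at most two, then both $\mathsf{sfhow}(Q)$ and $\mathsf{fac}(Q)$ are at most $2\cdot\beta\text{-}\mathsf{fhw}(Q)$.*

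*Proof.* Put $w=\beta\text{-}\mathsf{fhw}(Q)$ and take an optimal order for $\mathcal H^{\mathcal E^-}$. By safety, each negative edge is covered by two positive edges. Thus each bag has a fractional cover of weight at most $2w$ by positive edges alone. The bags for the other completions are subsets of these, which bounds $\mathsf{sfhow}$.

For the circuit, materialize these bags by (F1), using the projections of the positive relations. Remove from each bag the tuples that violate a negated atom contained in it. The acyclic join of the bags is $Q(I)$, so (F2) applies. ∎

## 4 Computing Queries without a Common Order

This section proves Theorem 1. Fix $Q$ and put $w=\beta\text{-}\mathsf{fhw}(Q)\ge1$.

### 4.1 Live and Dead Sets

Let $t$ be an answer and $N$ a negative edge. A set $X\subseteq N$ is *live* for $N$ if $t_X\in\pi_XR_N$, and *dead* otherwise. Both cases are useful. On a live set, $t$ takes one of at most $|I|$ known values. On a dead set, the values of $t$ already prove that the negated atom holds.

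A *profile* $\tau$ specifies, for each $N\in\mathcal E^-$, a family $\mathcal L_N$ of proper subsets of $N$ that is closed under taking subsets. We call its members live and the other subsets of $N$ dead. Every answer has a profile, and the number of profiles depends only on $Q$.

Let $\rho^*_\tau(X)$ be the fractional cover number of $X$ when the available edges are the positive edges and all live sets of $\tau$.

**Intuition.** Suppose we split the variables into two sides. If $N$ is not a union of two live sets, then its part on one of the sides is dead, wherever we split. So we may ignore $N$ when choosing the split. If $N$ is a union of two live sets, then $t_N$ ranges over at most $|I|^2$ values, and we may treat $N$ as a positive edge of twice the cost. The edges of this second kind determine the completion in which we look for a separator. That completion changes as the recursion descends.

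### 4.2 A Decomposition for Every Profile

**Lemma 6.** *For every profile $\tau$, the hypergraph $\mathcal H^\emptyset$ has a tree decomposition such that:*

1. *every bag $B$ satisfies $\rho^*_\tau(B)\le8w$;*
2. *for every $N\in\mathcal E^-$, there is a bag $B$ such that $N\cap B$ is dead for $N$.*

*Proof.* For $U\subseteq V$, define

$$S(U)=\{N\in\mathcal E^-: N\cap U\text{ is a union of two members of }\mathcal L_N\},\qquad \rho_U=\rho^*_{\mathcal H^{S(U)}}.$$

The two members may be equal. Since live sets are closed under subsets, $U'\subseteq U$ implies $S(U')\supseteq S(U)$. Therefore

$$\rho_{U'}(X)\le\rho_U(X)\qquad\text{for }U'\subseteq U.\tag{2}$$

Replacing each edge of $S(U)$ by its two live sets gives

$$\rho^*_\tau(X)\le2\rho_U(X)\qquad\text{for }X\subseteq U.\tag{3}$$

We prove the following claim. The lemma is its case $U=V$, $Z=\emptyset$, because each $N$ is dead for itself.

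> **Claim.** Let $Z\subseteq U\subseteq V$ with $\rho_U(Z)\le3w$. Then $\mathcal H^\emptyset[U]$ has a rooted tree decomposition that satisfies condition 1 and whose root bag contains $Z$. Moreover, condition 2 holds for every $N$ such that $N\cap U$ is dead.

We use induction on $|U|$ and, for fixed $U$, on $|U\setminus Z|$. Put $c=\rho_U(Z)$.

If $Z=U$, the single bag $U$ works by (3). If $Z\ne U$ and $c\le2w$, add one variable of $U\setminus Z$ to $Z$. By safety, the cover number becomes at most $2w+1\le3w$, and induction applies. We may therefore assume $2w<c\le3w$.

*Choosing a separator.* Let $\gamma$ be a fractional cover of $Z$ in $\mathcal H^{S(U)}$ of weight $c$. Take a tree decomposition $(T,\chi)$ of $\mathcal H^{S(U)}$ of width at most $w$. Place the $\gamma$-weight of each edge at one node whose bag contains that edge. Choose a node $z$ such that every component of $T-z$ carries weight at most $c/2$. Put $B=\chi(z)\cap U$, so that $\rho_U(B)\le w$.

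Every variable of $U\setminus B$ occurs in exactly one component of $T-z$. This partitions $U\setminus B$ into nonempty parts. An edge of $\mathcal H^{S(U)}$ that meets a part can lie only in bags of the corresponding component. In particular, it meets at most one part.

For a union $C$ of parts, let $\gamma(C)$ be the total weight of the edges that meet $C$. Then $\rho_U(Z\cap C)\le\gamma(C)$. Each part has weight at most $c/2$, and the weights of all parts sum to at most $c$.

There are at least two parts. Otherwise $c\le w+c/2$, contradicting $c>2w$. While more than two parts remain, merge the two lightest. Each merged part has weight at most $2c/3$. We end with two nonempty sets $C_1,C_2$, each of weight at most $2c/3\le2w$.

*Recursing.* For $i=1,2$, put
$$U_i=B\cup C_i,\qquad Z_i=B\cup(Z\cap C_i).$$
Then $|U_i|<|U|$, and by (2),
$$\rho_{U_i}(Z_i)\le\rho_U(Z_i)\le w+2w=3w.$$
Apply the induction hypothesis to both pairs, and attach the two roots to a new root with bag $Z\cup B$.

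This is a tree decomposition of $\mathcal H^\emptyset[U]$. Indeed, the intersection of each positive edge with $U$ lies in $U_1$ or in $U_2$. Connectivity follows from $U_1\cap U_2=B$ and $(Z\cup B)\cap U_i=Z_i$. The new root has $\rho_U(Z\cup B)\le4w$, so it satisfies condition 1 by (3).

Finally, suppose $N\cap U$ is dead.

- If $N\in S(U)$, then $N$ meets at most one of $C_1,C_2$. So $N\cap U_i=N\cap U$ for some $i$.
- If $N\notin S(U)$, then $N\cap U_1$ and $N\cap U_2$ cannot both be live, since their union is $N\cap U$.

In both cases some $N\cap U_i$ is dead, and induction supplies the required bag. ∎

### 4.3 The Algorithm

The decompositions of Lemma 6 depend only on the query. For each profile $\tau$ and each bag $B$ of its decomposition, we compute a relation $P^\tau_B$ in two steps.

1. **Join.** Join the relations $\pi_{K\cap B}R_K$ for all $K\in\mathcal E^+$, and the relations $\pi_XR_N$ for all $N\in\mathcal E^-$ and all $X\in\mathcal L_N$ with $X\subseteq B$.
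2. **Filter.** For each $N$ such that $N\cap B$ is dead in $\tau$, delete every tuple whose restriction to $N\cap B$ lies in $\pi_{N\cap B}R_N$.

Let $P^\tau$ be the join of the relations $P^\tau_B$ over all bags. It is an acyclic full positive join, and we do not materialize it.

### 4.4 Algorithm Analysis

**Lemma 7.** $Q(I)=\bigcup_\tau P^\tau$.

*Proof.* An answer with profile $\tau$ passes both steps in every bag, so it belongs to $P^\tau$.

Conversely, let $t\in P^\tau$. Every positive edge lies in a bag, so the join step enforces its atom. For every negative edge $N$, Lemma 6 gives a bag $B$ with $N\cap B$ dead in $\tau$. The filter ensures $t_{N\cap B}\notin\pi_{N\cap B}R_N$, and hence $t_N\notin R_N$. ∎

*Proof of Theorem 1.* Live sets are closed under subsets, so the join for a bag $B$ has fractional edge cover number $\rho^*_\tau(B)\le8w$. Each of its relations has size at most $|I|$. By (F1), all the relations $P^\tau_B$ can be computed in time $O(|I|^{8w})$. Lemma 7 and (F2) give the circuit.

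The sets $P^\tau$ may overlap, so we remove duplicates by the method of Durand and Strozecki [10]. Suppose that $A$ and $A'$ have constant-delay enumerators and that membership in $A'$ can be tested in constant time. Enumerate $A$. On receiving $a$, output $a$ if $a\notin A'$, and otherwise output the next element of the enumeration of $A'$. The second case occurs $|A\cap A'|\le|A'|$ times, so an element is always available. When $A$ is exhausted, output the rest of $A'$. This enumerates $A\cup A'$ with constant delay and without repetition.

Each $P^\tau$ has a constant-delay enumerator by (F2), and a membership test that makes one lookup per bag. We apply the method once for each of the constantly many profiles. ∎

The same rewriting solves an optimization problem that inclusion–exclusion does not. Suppose the tuples of the positive relations have real weights, and the weight of an answer is their sum. Dynamic programming on each $P^\tau$ then finds a minimum-weight answer with $O(|I|^{8w})$ operations.

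## 5 Lower Bounds for Multiple Variable Orders

We first extract from any circuit, for each answer, a structure resembling a tree decomposition. We then apply it to random instances.

### 5.1 From Circuits to Boxes

A *box* is a product $D=\prod_{x\in V}D_x$ of sets of values.

**Lemma 8.** *Let a circuit of size $s$ compute a nonempty relation $A$ over $V$. There is a family of $O(s)$ boxes with the following property. For every $t\in A$, there are a tree $T$, distinct nodes $z_x$ for $x\in V$, and a box $D(z)$ from the family at each node $z$, such that:*

1. *$t_x\in D_x(z)\subseteq\pi_xA$ for all $x$ and $z$, and $D_x(z_x)=\{t_x\}$.*
2. *The sets $D_x(z)$ are nondecreasing along every path starting at $z_x$.*
3. *If $z,z'$ are consecutive nodes, in this order, on the path from $z_x$ to $z_y$, then $D_x(z')\times D_y(z)\subseteq\pi_{xy}A$.*

*In particular, for $x\ne y$, every node $z$ on that path satisfies $D_x(z)\times D_y(z)\subseteq\pi_{xy}A$.*

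*Proof.* At the cost of a constant factor, assume that all product gates have two children. For a gate $g$, let $\mathrm{ctx}(g)$ be the set of tuples $t'$ over $V\setminus\mathrm{var}(g)$ such that $[g]\times\{t'\}\subseteq A$. Define

$$D_x(g)=\begin{cases}\pi_x[g]&\text{if }x\in\mathrm{var}(g),\\ \pi_x\,\mathrm{ctx}(g)&\text{otherwise.}\end{cases}$$

For a wire $e$ from a child $g'$ to its parent $g$, put $D_x(e)=D_x(g')$ if $x\in\mathrm{var}(g')$, and $D_x(e)=D_x(g)$ otherwise. This defines one box per gate and one per wire.

Given $t\in A$, descend from the output gate. At a product gate, follow both children. At a union gate, follow one child that contains the restriction of $t$. Let $T$ be the resulting tree, with both gates and wires as nodes. It contains exactly one input gate for each variable $x$, which we call $z_x$.

If $g'$ is a child of a union gate $g$, then $[g']\subseteq[g]$ and $\mathrm{ctx}(g)\subseteq\mathrm{ctx}(g')$. If $g=g'\times g''$, then $[g'']\times\mathrm{ctx}(g)\subseteq\mathrm{ctx}(g')$. By descending induction, $t\in[g]\times\mathrm{ctx}(g)\subseteq A$ at every gate of $T$. This gives property 1.

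The same inclusions show that $D_x$ can only grow from a gate to the next gate farther from $z_x$. A wire takes the set $D_x$ of its endpoint closer to $z_x$. This gives property 2.

Now let $g$ be a gate on the path from $z_x$ to $z_y$. Either exactly one of $x,y$ belongs to $\mathrm{var}(g)$, or $g$ is a product gate with $x$ and $y$ in different children. In both cases, $[g]\times\mathrm{ctx}(g)\subseteq A$ implies $D_x(g)\times D_y(g)\subseteq\pi_{xy}A$.

Of two consecutive nodes $z,z'$ on this path, one is a gate and the other is a wire. If $z$ is the gate, then $D_x(z')=D_x(z)$. If $z'$ is the gate, then $D_y(z)=D_y(z')$. Property 3 follows. ∎

### 5.2 Random Instances

Consider a self-join-free query whose atoms are binary, apart from possible positive unary atoms. Fix an integer $r$, and give each variable $x$ the domain $[n^{a_x}]$ for an integer $1\le a_x\le r$. We require:

- $a_x+a_y\le r$ for each positive atom on $x,y$. For such an atom, put $q=1$.
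- $a_x+a_y\ge r$ for each negated atom on $x,y$. For such an atom, put $q=n^{a_x+a_y-r}$.

Let $\ell=\lceil\log^2n\rceil$.

**Lemma 9.** *For all large $n$, there is an instance $I$ of size $O(n^r)$ such that:*

1. *a constant fraction of all tuples over these domains are answers;*
2. *for each binary atom on $x,y$, if $X\times Y\subseteq\pi_{xy}Q(I)$, then $\min(|X|,|Y|)<\ell q$.*

*Proof.* Unary relations contain the whole domain. For each binary atom, forbid each pair independently with probability $1/(2q)$. A positive relation stores the pairs that are not forbidden, and a negated relation stores the forbidden pairs.

Positive relations have at most $n^r$ tuples. The size of a negated relation is binomial with mean $n^r/2$, so it is at most $n^r$ with probability $1-o(1)$.

Put $p=\ell q$. The probability that some $p\times p$ rectangle contains no forbidden pair is at most
$$n^{2rp}e^{-p^2/(2q)}=\big(n^{2r}e^{-\ell/2}\big)^p=o(1).$$
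This gives property 2.

If the query has $b$ atoms, each tuple is an answer with probability at least $2^{-b}$. The fraction of answers lies in $[0,1]$, so it is at least $2^{-b-1}$ with probability at least $2^{-b-1}$. For large $n$, all these events hold together with positive probability. ∎

Fix such an instance, a circuit for $Q(I)$, and an answer $t$. Let $T$ be the tree from Lemma 8. The *volume* of a node $z$ is
$$\mathrm{vol}(z)=\prod_x|D_x(z)|/n^{a_x}.$$
Each factor is at most one. A circuit of size $s$ supplies only $O(s)$ boxes, and the answers occupy a constant fraction of the space. We obtain the following criterion.

> **(V)** If the tree of every answer has a node of volume $\tilde O(n^{-\kappa})$, then the circuit has size at least $n^{\kappa-o(1)}$. If this holds for all circuits and all large $n$, then $\mathsf{fac}(Q)\ge\kappa/r$.

Say that $x$ is *pinned* at $z$ if $|D_x(z)|<\ell$, and let $T_x$ be the set of such nodes. More generally, let $T_x^q$ be the set of nodes with $|D_x(z)|<\ell q$. By Lemma 8, these sets are subtrees that contain $z_x$.

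> **(M)** For each binary atom on $x,y$, the subtrees $T^q_x$ and $T^q_y$ meet. For a positive atom, this says that $T_x$ and $T_y$ meet.

To see this, walk from $z_x$ to $z_y$. If the walk never leaves $T_x^q$, the subtrees meet at $z_y$. Otherwise, let $z$ be its last node in $T^q_x$ and $z'$ the next node. Then $|D_x(z')|\ge\ell q$, so Lemmas 8 and 9 give $|D_y(z)|<\ell q$.

We will also use the Helly property: pairwise intersecting subtrees of a tree have a common node.

### 5.3 Cycle Queries

For a cycle of length at least three, with any signs, take $r=2$ and all $a_x=1$. By (M), the sets of pinned variables form a tree decomposition of the cycle. Some node therefore has three pinned variables, and $\mathsf{fac}\ge3/2$. This matches the enumeration exponent of [1] for cycles with a negated edge.

A negated chord behaves differently. Let

$$Q_\diamond\leftarrow R_1(x_1,x_2)\wedge R_2(x_2,x_3)\wedge R_3(x_3,x_4)\wedge R_4(x_4,x_1)\wedge\neg R_5(x_2,x_4).$$

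Its completions are the 4-cycle and a pair of triangles sharing an edge. Both have submodular width $3/2$, and hence circuits of size $\tilde O(|I|^{3/2})$ [17].

**Proposition 10.** $\mathsf{fac}(Q_\diamond)\ge8/5$.

*Proof.* Take $r=5$, $a_{x_1}=a_{x_3}=2$, and $a_{x_2}=a_{x_4}=3$. The negated atom has $q=n$.

If $T_{x_2}$ and $T_{x_4}$ meet, then $T_{x_1},T_{x_2},T_{x_4}$ have a common node. Its volume is $\tilde O(n^{-2-3-3})$.

Otherwise, $T_{x_1}$ and $T_{x_3}$ both contain the path joining $T_{x_2}$ to $T_{x_4}$. Together with (M), this shows that $T_{x_1},T_{x_3},T^n_{x_2},T^n_{x_4}$ intersect pairwise. At a common node, each of the four variables contributes a factor $\tilde O(n^{-2})$.

In both cases, (V) applies with $\kappa=8$. ∎

### 5.4 Ladder Queries

Fix integers $k\ge1$ and $r\ge3$, and put $m=2kr$. A *cable* between two variables $x,y$ consists of $m$ fresh *connector* variables. Each connector $c$ occurs in two positive atoms, one on $x,c$ and one on $c,y$.

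The query $L_{k,r}$ has $k$ ladders. Ladder $i$ has the *main* variables $u^i$ and $b^i_j,d^i_j$ for $j\in[m]$. We write $b^i_0=d^i_0=u^i$. The query contains:

- a cable between $b^i_{j-1}$ and $b^i_j$, and one between $d^i_{j-1}$ and $d^i_j$, for every $j\in[m]$;
- a negated atom on $b^i_j,d^i_j$, called *rung* $j$, for every $j\in[m]$;
- a cable between every two variables within each of the three sets
$$A_1=\{b^i_m:i\in[k]\},\qquad A_2=\{d^i_m:i\in[k]\},\qquad A_3=\{u^i:i\in[k]\}.$$

All relation symbols are distinct.

**Intuition.** We want to separate the three sets $A_1,A_2,A_3$ from each other. In a completion, this costs one edge per ladder: we cut at the outermost rung that is present, or at $u^i$ if there is none. In the query with negation, the rungs make the cut at $u^i$ expensive. But they no longer restrict the pair $(b^i_j,d^i_j)$ to $|I|$ values, so each ladder costs almost two.

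**Lemma 11.** $\beta\text{-}\mathsf{fhw}(L_{k,r})\le k+2$.

*Proof.* Fix $S$. Let $j_i$ be the largest index of a rung of ladder $i$ in $S$, or $0$ if there is none. The central bag is $\bigcup_i\{b^i_{j_i},d^i_{j_i}\}$. Each ladder's contribution is covered by one edge of $\mathcal H^S$. We attach three paths of bags to the central bag.

On the first path, begin by keeping only the variables $b^i_{j_i}$. Then, one ladder at a time, move from $b^i_{j_i}$ to $b^i_m$ by adding the next variable and dropping the previous one. These bags have at most $k+1$ variables, and the last one is $A_1$. The second path is symmetric and ends in $A_2$.

On the third path, move inward, again one ladder at a time. To pass from $\{b^i_j,d^i_j\}$ to $\{b^i_{j-1},d^i_{j-1}\}$, add $b^i_{j-1}$, drop $b^i_j$, add $d^i_{j-1}$, and drop $d^i_j$. The active ladder contributes at most three variables. The contribution of every other ladder is covered by one edge. Thus $k+2$ edges cover each bag. The last bag is $A_3$, and every rung in $S$ lies in a bag of this path or in the central bag.

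The occurrences of each main variable are connected, and the endpoints of every cable share a bag. For each connector $c$ of a cable between $x$ and $y$, attach a leaf bag $\{x,c,y\}$ to such a bag. Two edges cover the leaf. ∎

**Lemma 12.** $\mathsf{fac}(L_{k,r})\ge2k(1-1/r)$.

*Proof.* Put $a_x=r-1$ for main variables and $a_c=1$ for connectors. Each rung then has $q=n^{r-2}$. We verify (V) with $\kappa=2k(r-1)$, noting that $\kappa<m$.

Suppose first that some cable has endpoints $x,y$ with $T_x\cap T_y=\emptyset$. By (M), the subtree of each of its connectors meets both $T_x$ and $T_y$, and so contains the path joining them. All $m$ connectors are pinned at any node of that path. Such a node has volume at most $(\ell/n)^m$, as required.

We may now assume that $T_x$ meets $T_y$ for every cable. By the Helly property, for $h=1,2,3$ there is a node $z_h$ at which all variables of $A_h$ are pinned. Let $z$ be the median of $z_1,z_2,z_3$, that is, the node lying on all three paths between them.

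Consider one ladder, and omit its superscript. The set $\bigcup_{j\ge0}T_{b_j}$ is connected and contains $z_1$ and $z_3$. It therefore contains $z$. Likewise, $z\in\bigcup_{j\ge0}T_{d_j}$. So either two distinct main variables of the ladder are pinned at $z$, or $u$ is its only main variable pinned at $z$.

If the first alternative holds for every ladder, then $\mathrm{vol}(z)\le(\ell/n^{r-1})^{2k}$, as required.

Otherwise, take a ladder in which only $u$ is pinned. The sets $\bigcup_{j\ge1}T_{b_j}$ and $\bigcup_{j\ge1}T_{d_j}$ are connected, avoid $z$, and contain $z_1$ and $z_2$, respectively. They lie in different components of $T-z$. Hence $z$ lies on the path from $z_{b_j}$ to $z_{d_j}$ for every $j\in[m]$. Lemmas 8 and 9 give
$$\min\big(|D_{b_j}(z)|,|D_{d_j}(z)|\big)<\ell n^{r-2}.$$
Each of the $m$ disjoint rungs thus contributes a factor at most $\ell/n$, and $\mathrm{vol}(z)\le(\ell/n)^m$. ∎

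*Proof of Theorem 2.* Apply Lemmas 11 and 12 with $k=w-2$ and $r\ge\max(3,2k/\varepsilon)$. Letting $w$ grow shows that both suprema are at least $2$. The upper bounds are Theorem 1 and Proposition 5. ∎

## 6 Encoding Cliques with Negation

In the instances of Section 5, a random tuple is an answer with constant probability. They are hard to factorize, but answers are easy to find. We now prove Theorem 3, whose instances encode the cliques of an arbitrary graph.

The construction is modeled on the tensor of Coppersmith and Winograd [18]. Three sides see parts of a common bit string, and a key decides which bits each side misses. When the keys agree, each bit is seen by exactly two sides. When they disagree, two sides typically miss many of the same bits. The inconsistent combinations are then few enough to list in a small negated relation.

### 6.1 The Gadget

Pad $G$ with isolated vertices so that $n=2^s$. Index $20s$ bit positions by $[5s]\times\mathbb Z_4$. A vector $\phi\in\mathbb Z_4^{5s}$ partitions these positions into
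$$J_1(\phi)=\{(j,\phi_j):j\in[5s]\},\qquad J_2(\phi)=\{(j,\phi_j+1):j\in[5s]\},$$
and the set $J_3(\phi)$ of the remaining $10s$ positions.

**Lemma 13.** *In time $\tilde O(n^{12})$, one can find $\phi^1,\dots,\phi^n$ such that*
$$\sum_{i\in\{1,2\}}\ \sum_{v\ne v'}2^{-|J_i(\phi^v)\cap J_3(\phi^{v'})|}\le4.$$

*Proof.* Choose the vectors one at a time. A new vector creates fewer than $4n$ terms. If it is uniformly random, the intersection size in each new term is binomial with parameters $5s$ and $1/2$. That term has expectation $(3/4)^{5s}\le4^{-s}=n^{-2}$. Some choice therefore adds at most $4/n$ to the sum. We find it by trying all $4^{5s}=n^{10}$ candidates. ∎

Let $u\in\{0,1\}^{20s}$ and let $v\in[n]$ be a key. Read the bits of $u$ first on $J_1(\phi^v)$, then on $J_2(\phi^v)$, and then on $J_3(\phi^v)$, each in a fixed order. Cut the result into twenty $s$-bit blocks $\alpha_1,\dots,\alpha_{20}$, viewed as elements of $[n]$. The map $(u,v)\mapsto(v,\alpha_1,\dots,\alpha_{20})$ is a bijection onto $[n]^{21}$.

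Let $\mathrm{view}_i(u,v)$ consist of $v$ and the blocks that do not come from $J_i(\phi^v)$. The three views have $16$, $16$, and $11$ entries.

The gadget has a variable $u$, a variable $y$ with domain $[n]$, and three disjoint tuples of variables $\mathbf p_1,\mathbf p_2,\mathbf p_3$ for the views. Its atoms are

$$C(u,y)\wedge\bigwedge_{i=1}^3\big(L_i(u,\mathbf p_i)\wedge M_i(\mathbf p_i,y)\big)\wedge\neg N_1(\mathbf p_1,\mathbf p_3,y)\wedge\neg N_2(\mathbf p_2,\mathbf p_3,y).$$

The relations $C$ and $M_i$ contain all tuples over their domains. The others are

$$L_i=\{(u,\mathrm{view}_i(u,v))\},\qquad N_i=\{(\mathrm{view}_i(u,v),\mathrm{view}_3(u,v'),y):v\ne v'\}.$$

The positive relations have at most $n^{21}$ tuples. For fixed $v\ne v'$, a tuple of $N_i$ does not depend on the bits of $u$ in $J_i(\phi^v)\cap J_3(\phi^{v'})$. Lemma 13 therefore gives $|N_1|+|N_2|\le4n^{21}$. We list these relations in time $\tilde O(n^{21})$ by fixing those bits to zero.

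The positive atoms say that $\mathbf p_i=\mathrm{view}_i(u,v_i)$ for some keys $v_1,v_2,v_3$. Each view contains its key, so the negated atoms then say exactly that $v_1=v_2=v_3$. The solutions of the gadget thus correspond bijectively to the tuples
$$(y,v,\alpha_1,\dots,\alpha_{20})\in[n]^{22}.$$

### 6.2 The Reduction

*Proof of Theorem 3.* Take $k$ disjoint gadgets, indexed by superscripts $a\in[k]$. Their joint solutions have $22k$ freely chosen coordinates, which we order arbitrarily. *Side* $i$ consists of all the variables in the tuples $\mathbf p^a_i$ and all the variables $y^a$.

Each coordinate is held by a variable on at least two of the three sides. Any two coordinates therefore appear on a common side. For each pair of coordinates, choose such a side and add a positive binary atom on the two corresponding variables, taken in coordinate order. Its relation is $\{(g,g'):g<g',\ gg'\in E(G)\}$.

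The answers now correspond bijectively to the $22k$-cliques of $G$, listed in increasing order. Projecting onto one variable per coordinate recovers the clique. The size and construction time were bounded above.

It remains to bound the width. Fix a completion $S$. For each gadget, define a set $Z$ and three sets $W_1,W_2,W_3$ as follows.

- If neither negated atom of the gadget is in $S$, put $Z=\{u,y\}$ and $W_i=Z\cup\mathbf p_i$. Then $C$ covers $Z$, and $C,L_i$ cover $W_i$.
- Otherwise, choose $j\in\{1,2\}$ with $N_j\in S$. Put $Z=\mathbf p_j\cup\mathbf p_3\cup\{y\}$ and $W_j=W_3=Z$. Let $W_{3-j}$ contain all variables of the gadget. Then $N_j$ covers $Z$, and $N_j,L_{3-j}$ cover $W_{3-j}$.

In both cases, $W_i\supseteq Z\cup\mathbf p_i$. Every atom of the gadget that is present in the completion lies in some $W_i$. Every variable outside $Z$ lies in exactly one $W_i$.

Take the central bag $\bigcup_aZ^a$. For $i=1,2,3$, attach a path whose $a$-th bag, for $a\in[k]$, is
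$$\bigcup_{b<a}\big(\mathbf p^b_i\cup\{y^b\}\big)\ \cup\ W^a_i\ \cup\ \bigcup_{b>a}Z^b.$$

A variable of $Z^a$ occurs in the center and in an initial segment of each path. Every other variable occurs in an interval of one path. The last bag of path $i$ contains all of side $i$, so the added binary atoms also lie in bags. This is therefore a tree decomposition of the completion.

In the displayed bag, each earlier gadget is covered by its atom $M_i$, the active gadget by at most two atoms, and each later gadget by one atom. The width is at most $k+1$. ∎

## 7 Related Work

**Conjunctive queries with negation.** Brault-Baron [4] introduced signed-acyclicity, and Zhao et al. [3] obtained linear preprocessing with constant delay for that class. Widths that take a maximum over subhypergraphs go back to Gottlob and Pichler [5]. Lanzinger [6] proved tractability under the stronger assumption of bounded nest-set width. The closest results to Theorem 1 are the $\mathsf{sfhow}$ bounds of Capelli et al. [2] and of Frisk and Koutris [1]. The compilation algorithm of [2] also discards a negated atom once a partial assignment satisfies it, but it does so along a fixed order. Abo Khamis et al. [16] rewrite negation into positive joins when the negated relations have bounded degree. Theorem 1 makes no assumption on the data.

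**Balanced separators.** The recursion in Lemma 6 follows the scheme of Robertson and Seymour [11], which Marx [12] used for fractional covers. Our contribution is the rule $U\mapsto S(U)$, which lets the hypergraph change during the recursion while every negated atom remains checkable.

**Circuit lower bounds.** Berkholz and Vinall-Smeeth [13] used random instances without large rectangles to bound factorized representations of positive queries. Komarath, Pandey, and Rahul [21] extracted tree decompositions from parse trees of monotone arithmetic circuits. Schoell and Vinall-Smeeth [14] obtain fine-grained bounds for positive joins by extracting strategies for pursuit games. Lemmas 8 and 9 adapt this line of argument to sparse negated relations.

**Clique reductions.** For positive queries, the clique embeddings of Fan, Koutris, and Zhao [15] never give an exponent above the submodular width. The reduction of Theorem 3 gives the exponent $22k/21$, which exceeds the fractional hypertree width of every completion when $k>21$. Under the Clique Listing Hypothesis, as stated in [20], it rules out an enumeration factor below $22/21$. That hypothesis lost its main support when the Zero-Clique Hypothesis was refuted [19, 20], so we state only the unconditional reduction.

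## 8 Conclusion

A common variable order can cost an unbounded factor in the exponent, compared with the hardest positive completion. Without that requirement, full queries with negation can be enumerated and factorized within a factor $8$ of $\beta\text{-}\mathsf{fhw}$. For factorized representations, a factor $2$ is necessary, and it is sufficient when negated atoms are at most binary.

The exact factor for arbitrary arity remains open. It is also open whether a constant factor suffices when all unions must be disjoint, as is needed for aggregation over general semirings.
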